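# The Limits of Model Checking Nested Strategic Abilities in Information-sharing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $A$-cast system, whatever an outsider shows to one member of a coalition $A$ after the initial state is shown to all members. Belardinelli, Boureanu, Dima and Malvone state that model checking ATL on these symbolically given systems is 2EXPTIME-complete, under the subjective semantics with perfect recall and for coalitions contained in $A$. We show that this statement fails whenever $|A|\ge2$, and we determine what holds instead.

For $|A|=2$ the problem is decidable and TOWER-complete. At nesting depth $k\ge2$ it is $(k+2)$-EXPTIME-complete, and $(k+1)$-EXPTIME-complete if $A$ is the only coalition used. For $|A|\ge3$ it is undecidable at depth two even if $A$ is the only coalition used, and with unbounded depth it is equivalent to true arithmetic. We also characterise the decidable patterns of nested coalitions.

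## 1 Introduction

### Private Communication & Nested Abilities

Collusion is naturally specified by nesting strategic claims: two parties can reach a situation in which one of them still cannot achieve some further goal. To verify such claims in the presence of private channels, Belardinelli, Boureanu, Dima and Malvone [1] introduced $A$-cast systems. Members of $A$ may communicate privately, but outsiders address $A$ only by broadcast.

The reason to expect decidability is simple. Once the joint strategy of $A$ is fixed, the initial state and the broadcasts determine everything that its members do. Private communication then creates no new uncertainty.

A nested operator, however, chooses a new strategy. It must succeed from every history that some member considers possible, including histories in which the other members made arbitrary private choices. This uncertainty grows without bound. We show that it can be summarised finitely for two agents, at a cost that we determine exactly, and that for three agents it encodes arithmetic.

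## 2 Context & Contribution

**Context on ATL Decidability.** Model checking ATL with imperfect information and perfect recall is undecidable [2]. Decidability is known for public actions [3]. It is also known for hierarchical information, under a semantics in which each operator restarts from the current state [4].

**Context on $A$-cast Systems.** An *$A$-formula* uses only non-empty coalitions contained in $A$. We call it *pure* if its only coalition is $A$. Theorem 1 of [1] asserts that model checking $A$-formulas on $A$-cast systems is 2EXPTIME-complete, at any nesting depth.

### Contribution

The table gives our results. Entries naming a complexity class are completeness results. The 2EXPTIME entries are those in which the bound of [1] is correct.

| Size of $A$ | Formulas | Depth 1 | Depth $k\ge2$ | Unbounded depth |
|---|---|---|---|---|
| 1 | all | 2EXPTIME | 2EXPTIME | 2EXPTIME |
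| 2 | pure | 2EXPTIME | $(k+1)$-EXPTIME | TOWER |
| 2 | all | 2EXPTIME | $(k+2)$-EXPTIME | TOWER |
| $\ge3$ | pure | 2EXPTIME | degree of $\emptyset^{(k-1)}$ | true arithmetic |
| $\ge3$ | all | undecidable | undecidable | true arithmetic |

**I. Two Agents.** We give a decision procedure for nested formulas (Theorem 1) and matching lower bounds at every depth (Theorem 2).

**II. Three Agents.** For pure formulas, each level of nesting after the first adds exactly one Turing jump (Theorem 3). This needs just one initial state and one deterministic outsider who never shows anything to $A$. Thus even forbidding all communication from outsiders to $A$ does not restore decidability.

**III. The Decidable Patterns.** For $|A|\ge3$, a nesting pattern is decidable exactly when all its coalitions are singletons, except that the outermost one may be $A$ (Theorem 4). The terrorist-fraud formula of [1] has this form.

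**Structure.** Section 3 fixes the definitions. Section 4 proves the upper bounds. Sections 5 and 6 prove the lower bounds for two and for three agents. Section 7 discusses related work.

## 3 Background on ATL and $A$-cast Systems

**Definition 1 (vCGS [1]).** There are finitely many agents and atoms, and each atom has one owner. A state gives truth values to the atoms and to flags $vis(v,i)$, which say that agent $i$ sees atom $v$. Owners always see their atoms.

Each agent has a list of guarded commands. A command assigns constants to some of the agent's atoms and to some flags of those atoms. It is enabled if its guard is true and mentions only atoms that the agent sees. In one step every agent executes an enabled command, and unassigned values persist.

The initial states are given by a list or a Boolean formula. We write $S$ for the set of reachable states, and assume that every agent has an enabled command in each of them. The observation $obs_i(s)$ consists of the atoms visible to $i$ in $s$ and their values.

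**Definition 2 ($A$-cast [1]).** Agents not in $A$ are *outsiders*. A vCGS is *$A$-cast* if every command of an outsider assigns, for each atom $v$ of that outsider, one common value to all flags $vis(v,i)$ with $i\in A$.

A *history* is a finite path from an initial state. We write $g\sim_i h$ if $g$ and $h$ give $i$ the same sequence of observations, and $[h]_i$ for the class of $h$. A strategy of $i$ maps histories to enabled commands and is constant on these classes. The *start set* of a coalition $B$ at $h$ is
$$Y_B(h)=\bigcup_{i\in B}[h]_i .$$

ATL formulas are built from atoms by Boolean connectives and operators $\langle\!\langle B\rangle\!\rangle\psi$, where $\psi$ is $X\varphi$, $\varphi_1U\varphi_2$ or $\varphi_1R\varphi_2$. The operators $F$ and $G$ are the usual abbreviations. The *depth* of a formula is the nesting depth of its coalition operators.

**Definition 3 (Subjective semantics).** We have $h\models\langle\!\langle B\rangle\!\rangle\psi$ if $B$ has a joint strategy such that every infinite path that extends a history in $Y_B(h)$, and follows the strategy from there on, satisfies $\psi$ from position $|h|$. The arguments of $\psi$ are evaluated at prefixes of that path. A system satisfies a formula if all its one-state histories do.

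We write $E_B\varphi$ for $\langle\!\langle B\rangle\!\rangle(\mathrm{ff}\,U\varphi)$. It holds at $h$ iff $\varphi$ holds throughout $Y_B(h)$.

*Remark 1.* The until and release clauses printed in [1, Def. 4] contain misprints, and we use the standard ones. Histories begin in initial states, as in the proof of [1, Thm. 1].

Put $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. TOWER-completeness is with respect to elementary reductions [5].

## 4 Decidable Formulas under Coalition Broadcast

Fix an $A$-cast system. Let $obs(s)=(obs_i(s))_{i\in A}$ be the joint observation. If $s$ is entered by a transition, the part of $obs_i(s)$ concerning outsiders' atoms is the same for all $i\in A$. We call it the *signal* of $s$. The next lemma is the idea behind [1, Lemma 1].

**Lemma 1.** *In a transition from $s$ to $s'$, the joint observation $obs(s')$ is determined by $obs(s)$, the commands of $A$, and the signal of $s'$.*

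*Proof.* For an atom $v$ owned by a member of $A$, its value and its flags towards $A$ can be read from $obs(s)$. They are updated by that member's command alone. The rest of $obs(s')$ is the signal. ∎

The *cell* of $h$ is $\bigcap_{i\in A}[h]_i$. Let $K(h)$ be the set of last states of the histories in this cell.

**Definition 4 (Types).** Put $tp_0(h)=K(h)$ and
$$tp_{j+1}(h)=\big(tp_j(h),(\Theta_i)_{i\in A}\big),\qquad \Theta_i=\{tp_j(g):g\sim_i h\}.$$
Let $T_j$ be the set of level-$j$ types of histories, and let $K(\tau)$ be the level-0 component of a type $\tau$.

Types are constant on cells. They can be updated from the next joint observation $o$, so that $tp_j(hs)=\delta_j(tp_j(h),obs(s))$:

- $\delta_0(K,o)$ is the set of successors of states in $K$ that have joint observation $o$.
- $\delta_{j+1}$ applies $\delta_j$ to the first component. It replaces $\Theta_i$ by the set of all $\delta_j(\tau,o')$ with $\tau\in\Theta_i$, $o'_i=o_i$ and $\delta_0(K(\tau),o')\neq\emptyset$.

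Thus $T_j$ can be computed by forward exploration, and
$$|T_0|\le2^{|S|},\qquad |T_{j+1}|\le|T_j|\,2^{|A||T_j|}.\tag{1}$$

A formula is *$j$-determined* if its truth at $h$ depends only on the last state of $h$ and on $tp_j(h)$. Atoms are 0-determined.

Suppose that the arguments of $\psi$ are $j$-determined. Each pair $(s,\tau)$ of a state and a level-$j$ type then receives a verdict.

- For $\varphi_1U\varphi_2$, it is *won* if $\varphi_2$ holds, *lost* if neither argument holds, and *open* otherwise.
- For $\varphi_1R\varphi_2$, it is lost if $\varphi_2$ fails, won if both arguments hold, and open otherwise.
- For $X\varphi$, it is open at the start. One step later it is won or lost according to $\varphi$.

**Definition 5 (Coordinator game).** A *frame* consists of a finite set $Z$ of points, equivalences $\approx_i$ on $Z$ for $i\in A$, and labels $\lambda(x)\in T_j$. We require that if $x\approx_i x'$, then the states of $K(\lambda(x))$ and $K(\lambda(x'))$ give $i$ the same observation.

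The game on a frame starts with the sets $W_x=K(\lambda(x))$. Each round has three stages.

1. All pairs $(s,\lambda(x))$ with $s\in W_x$ are judged. If one is lost, Coordinator loses. Otherwise the won states are removed, and points with $W_x=\emptyset$ are deleted. If no point remains, Coordinator wins.
2. Coordinator chooses for each point $x$ a tuple $\alpha_x$ of enabled commands of $A$, such that $\alpha_x(i)=\alpha_{x'}(i)$ whenever $x\approx_i x'$.
3. Opponent chooses a signal. Each $W_x$ is replaced by its successors under $\alpha_x$ that have this signal, and points with empty sets are deleted. By Lemma 1, each remaining $W_x$ has a single joint observation $o_x$. The label becomes $\delta_j(\lambda(x),o_x)$. A relation $x\approx_i x'$ is kept iff $o_x$ and $o_{x'}$ agree on $i$.

Coordinator wins infinite plays iff $\psi$ is a release formula.

This is a reachability or safety game of perfect information. If $N$ is the number of joint commands, it can be solved in time polynomial in
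$$\big(|T_j|\cdot2^{|S|}\cdot|Z|^{|A|}\cdot N\big)^{|Z|}.\tag{2}$$

The *frame of $h$* has the cells contained in $Y_A(h)$ as its points. They are labelled by their types and related by $\sim_i$.

**Lemma 2.** *$h\models\langle\!\langle A\rangle\!\rangle\psi$ iff Coordinator wins on the frame of $h$.*

*Proof.* A strategy of Coordinator chooses tuples $\alpha_{x,\zeta}$, where $\zeta$ is the sequence of signals so far. Let $H(x,\zeta)$ be the set of extensions of histories in the cell $x$ that follow these tuples, have signals $\zeta$, and were open in all earlier rounds. Induction on $|\zeta|$, using Lemma 1, gives the following invariant for the points present at the start of a round:

- $H(x,\zeta)$ lies in one cell, has type $\lambda(x)$, and has $W_x$ as its set of last states.
- $x\approx_i x'$ iff the members of $H(x,\zeta)$ and $H(x',\zeta)$ are $\sim_i$-related.

Suppose that Coordinator wins. Let $i$ play $\alpha_{x,\zeta}(i)$ at every history $\sim_i$-related to an open member of $H(x,\zeta)$. Elsewhere, let $i$ play its first enabled command. The observations of $i$ determine $\zeta$, so the invariant and stage 2 make this a well-defined strategy. Every outcome is tracked by the game while it is open. Hence no outcome is lost, and an outcome can stay open forever only if $\psi$ is a release formula.

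Conversely, take a joint strategy witnessing $\langle\!\langle A\rangle\!\rangle\psi$. Coordinator plays for $x$ the tuple that it prescribes on $H(x,\zeta)$. By the invariant, this tuple is unique and the move is legal. She never loses at stage 1. By König's lemma, an infinite play yields an outcome that stays open forever, so $\psi$ is then a release formula. ∎

**Lemma 3.** *Let $\theta:Z\to Z'$ be a map between frames that preserves labels and each $\approx_i$. If Coordinator wins on $Z'$, she wins on $Z$.*

*Proof.* She simulates the game on $Z'$ with the same signals, and plays at $x$ the tuple chosen at $\theta(x)$. The points $x$ and $\theta(x)$ always have equal labels and equal state sets, and $\theta$ continues to preserve each $\approx_i$. So her moves are legal. A lost pair or an infinite play on $Z$ gives the same on $Z'$. ∎

The frame of $h$ can be arbitrarily large. For two agents, it is equivalent to one of bounded size.

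**Lemma 4.** *Let the arguments of $\psi$ be $j$-determined. Let $B$ be a singleton in $A$, or let $B=A$ with $|A|=2$. Then $\langle\!\langle B\rangle\!\rangle\psi$ is $(j+1)$-determined. Its truth table can be computed from those of the arguments in time exponential in a polynomial in $|T_j|$, $|S|$ and the input size.*

*Proof.* Let $B=A=\{a,b\}$ and $tp_{j+1}(h)=(\tau,\Theta_a,\Theta_b)$. Define a frame with points
$$\{*\}\ \cup\ (\{a\}\times\Theta_a)\ \cup\ (\{b\}\times\Theta_b).$$
Label $*$ by $\tau$ and every other point by its second component. The relation $\approx_i$ has the class $\{*\}\cup(\{i\}\times\Theta_i)$, and its other classes are singletons.

Map the cell of $h$ to $*$, and any other cell in $[h]_i$ of type $\tau'$ to $(i,\tau')$. This map preserves $\approx_a$. Indeed, two $\sim_a$-related cells of $Y_A(h)$ either both lie in $[h]_a$, or both lie in $[h]_b$ and are therefore equal. By symmetry it preserves $\approx_b$.

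In the other direction, map $*$ to the cell of $h$, and $(i,\tau')$ to any cell in $[h]_i$ of type $\tau'$. This also preserves labels and relations. By Lemmas 2 and 3, the small frame decides the formula. It has at most $1+2|T_j|$ points, so (2) gives the time bound.

For $B=\{i\}$ we use the subset construction [6]. A position is a set of pairs $(s,\tau')$, initially those with $\tau'\in\Theta_i$ and $s\in K(\tau')$. Pairs are judged as above. Agent $i$ chooses a command, Opponent chooses the next observation of $i$, and the pairs are updated by the transitions and $\delta_j$. The position always lists the last states and types of the open outcomes compatible with the observations of $i$. So this game decides the formula. It has $2^{O(|S||T_j|)}$ positions and depends only on $tp_{j+1}(h)$. ∎

Call an $A$-formula *admissible* if each of its operators has a singleton coalition, or has coalition $A$ and is outermost, or has coalition $A$ with $|A|=2$. For $|A|\le2$, every $A$-formula is admissible.

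**Theorem 1.** *Model checking admissible formulas on $A$-cast systems is in TOWER. At depth at most $k$ it is in $(k+2)$-EXPTIME, and in $(k+1)$-EXPTIME if all outermost coalitions are $A$. It is in 2EXPTIME if $k=1$ or $|A|=1$.*

*Proof.* For input size $n$, both $|S|$ and $N$ are at most $2^{n^{O(1)}}$. By (1), $|T_j|\le\exp_{j+2}(n^{O(1)})$ for fixed $j$. By Lemma 4, the arguments of the outermost operators are $(k-1)$-determined, and their tables are computed in time $\exp_{k+1}(n^{O(1)})$.

An outermost operator is evaluated only at one-state histories, whose frames have at most $|S|$ points. For coalition $A$, Lemma 2 and (2) give time $\exp_{k+1}(n^{O(1)})$. For a singleton, Lemma 4 gives $\exp_{k+2}(n^{O(1)})$. When $k$ is part of the input, these bounds are towers of height $O(n)$.

If $k=1$, the singleton game needs no types and has doubly exponential size. If $|A|=1$, every start set is one cell and $K(h)$ determines all types. Every operator is then evaluated by one-point games of doubly exponential size. ∎

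## 5 Lower Bounds for Two-agent Coalitions

**Track Systems.** All our lower bounds use the following kind of vCGS, with one initial state and fixed visibility.

A *track* is a group of atoms encoding a letter of a finite alphabet. At each step its owner overwrites it with any letter, so after $t$ steps it has produced a word of length $t$. A track is *public* if all members of $A$ see it, *private* if no member other than its owner does, and *hidden* if no member does. Tracks of outsiders are public or hidden.

A *monitor* is an outsider who sees all atoms, updates its own atoms deterministically, and shows nothing to $A$. One monitor can run a finite automaton on the tracks. With one monitor per bit, we can also maintain registers whose updates are given by Boolean formulas. Monitors lag one letter behind, but a formula can read both their state and the current letters. So every property computed in this way is expressed by a Boolean formula.

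Each command of an outsider reassigns its flags towards $A$ to their fixed values. The system is therefore $A$-cast. Two histories are $\sim_i$-related iff they agree on the tracks that $i$ sees.

**The System.** Let $A=\{a,b\}$, and write $\bar\imath$ for the member other than $i$. Fix $k\ge2$ and $n\ge3$. We use these tracks:

- a public track $w$ of $a$, which will hold a computation;
- a public track $e$ of an outsider, which holds bits;
- for each $i\in A$, a private track $u_i$, and a public track $q_i$ whose letters are $0$, $1$ and *silence*;
- $n$ hidden tracks of outsiders, whose first letters encode a number $m\in\{1,\dots,2^n\}$.

**Definition 6 (Shaped words and rulers).** A word is *$j$-shaped* if it consists of a tag $j\in\{2,\dots,k+1\}$, some blanks, a hatted symbol, further symbols with or without hats, and a terminator $\dagger$, followed by arbitrary letters. On the tracks $u_i$ the symbols are bits.

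Its *ends* $x<y$ are the positions of the first symbol and of the first terminator, and its *span* is $y-x$. Its *cuts* are $y$ and the hatted positions before $y$. A *block* runs from one cut up to, but excluding, the next.

Put
$$d_2=\mathrm{lcm}(1,\dots,2^n),\qquad d_{j+1}=d_j\,2^{d_j}.$$
A *2-ruler* is a 2-shaped word whose span is a multiple of $d_2$. A *$(j+1)$-ruler* is a $(j+1)$-shaped word whose blocks are the $d_j$-bit numerals $0,1,\dots,2^{d_j}-1$ in this order, least significant bit first.

Since $\mathrm{lcm}(1,\dots,M)\ge2^M$ for $M\ge7$ [7], we have $d_j\ge\exp_j(n)$. The span of every $j$-ruler is a multiple of $d_j$. Moreover, whenever $2\le x$ and $x+d_j\le t$, some $j$-ruler of length $t$ has ends $x$ and $x+d_j$.

A *test* is a property $Q(x,y)$ of two positions $x<y$ that a finite automaton checks by reading the tracks up to position $y$. For a shaped word $v$ with ends $x_0,y_0$, we use three tests.

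- $\mathit{First}(x,y)$: the positions $x,y$ are the first two cuts of $v$.
- $\mathit{Cut}(x,y)$: if $x_0\le x<y\le y_0$, then $x$ is a cut iff $y$ is.
- $\mathit{Next}(x,y)$: if $x,y$ lie in consecutive blocks, then the symbol at $y$ obeys a given update rule.

For $v=u_i$, the rule is binary increment: the bits at $x$ and $y$ differ iff all bits before $x$ in its block are 1. The rule for $v=w$ is given below. Call $v$ *$d$-correct* if all its blocks have length $d$ and $\mathit{Next}(x,x+d)$ holds wherever it applies.

**Lemma 5.** *A shaped word $v$ of length $t$ is $d_j$-correct iff the ends of some $j$-ruler of length $t$ satisfy $\mathit{First}$, and the ends of all of them satisfy $\mathit{Cut}$ and $\mathit{Next}$.*

*Proof.* Write $d=d_j$ and assume the conditions on rulers. By $\mathit{First}$, the length of the first block is a positive multiple of $d$. By $\mathit{Cut}(x_0,x_0+d)$, it is exactly $d$. The tests $\mathit{Cut}(x,x+d)$ then show that the cuts are exactly the positions $x_0,x_0+d,\dots$ up to $y_0$. Finally, $\mathit{Next}$ is tested at every pair at distance $d$.

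Conversely, let $v$ be $d$-correct. A ruler with ends $x_0,x_0+d$ satisfies $\mathit{First}$. All spans are multiples of $d$, so $\mathit{Cut}$ holds. Positions in consecutive blocks are less than $2d$ apart, so $\mathit{Next}$ is only tested at distance $d$. ∎

**The Measuring Formulas.** Monitors provide the following Boolean formulas.

- $sh^i_j$: the word $u_i$ is $j$-shaped.
- $Q^i$: the test $Q$ holds at the ends of $u_i$.
- $count^i$: the first block of $u_i$ consists of zeros, and its last block is its only block of ones.
- $hit^i$: the track $q_i$ contains at least $n$ bits, and the number $g\in\{1,\dots,2^n\}$ encoded by the first $n$ of them satisfies "$g\ne m$, or $m$ does not divide the span of $u_i$".

The last formula needs $O(n)$ register bits, which store $g$ and $m$ and count the span modulo $m$.

For a test $Q$ that reads only $w$, $e$ and $u_{\bar\imath}$, define
$$
\begin{aligned}
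\mathit{All}^i_2(Q)&=\langle\!\langle A\rangle\!\rangle F\big(\neg sh^i_2\vee Q^i\vee hit^i\big),\\
\mathit{Rul}^i_{j+1}&=count^i\wedge\neg \mathit{All}^{\bar\imath}_j(\neg \mathit{First})\wedge \mathit{All}^{\bar\imath}_j(\mathit{Cut}\wedge \mathit{Next}),\\
\mathit{All}^i_{j+1}(Q)&=E_A\big((sh^i_{j+1}\wedge \mathit{Rul}^i_{j+1})\to Q^i\big).
\end{aligned}
$$
The tests in the second line concern $v=u_i$. These formulas are pure, and both $\mathit{All}^i_j$ and $\mathit{Rul}^i_{j+1}$ have depth $j-1$.

A history is *$j$-fresh* if $q_a$ and $q_b$ have been silent so far, and both private tracks begin with tags larger than $j$. This is expressed by a Boolean formula $\mathit{fresh}_j$.

**Lemma 6.** *Let $2\le j\le k$, and let $h$ be a $j$-fresh history with $t$ steps.*

*(a) $\mathit{All}^i_j(Q)$ holds at $h$ iff $Q$ holds at the ends of every $j$-ruler of length $t$.*

*(b) If $u_i$ is $(j+1)$-shaped, then $\mathit{Rul}^i_{j+1}$ holds at $h$ iff $u_i$ is a $(j+1)$-ruler.*

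*Proof.* A $(j+1)$-shaped word is a ruler iff it is $d_j$-correct and satisfies $count^i$. So (b) follows from (a) and Lemma 5. We prove (a) by induction on $j$.

Throughout $[h]_i$, the word $u_i$ has a tag larger than $j$. These histories satisfy the target of $\mathit{All}^i_j(Q)$ immediately. In $[h]_{\bar\imath}$, the word $u_i$ and the hidden tracks are arbitrary, while all other tracks are as in $h$.

Let $j>2$. The histories of $[h]_{\bar\imath}$ in which $u_i$ is $j$-shaped are $(j-1)$-fresh. Part (b) for $j-1$ applies to them and gives the claim.

Let $j=2$. The only starting histories that do not meet the target at once are those in which $u_i$ is 2-shaped and $Q$ fails at its ends. Both facts persist in all extensions, so from these histories the coalition must achieve $hit^i$.

If no such $u_i$ is a ruler, agent $i$ writes on $q_i$ a number $g\le2^n$ that does not divide the span of its own word. This achieves $hit^i$ for every $m$.

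Suppose instead that some such $u_i$ is a ruler. Fix it, and fix the future of $e$. The resulting plays look the same to both agents for all values of $m$. So either $i$ never writes $n$ bits, or it writes the same $g$ for all $m$. In the latter case $hit^i$ fails forever when $m=g$, since $g$ divides the span. ∎

**Theorem 2.** *Let $|A|=2$ and $k\ge2$. Model checking $A$-cast systems against formulas of depth at most $k$ is $(k+1)$-EXPTIME-complete for pure formulas, and $(k+2)$-EXPTIME-complete for $A$-formulas. With unbounded depth, both problems are TOWER-complete. The lower bounds use one initial state and polynomially many outsiders.*

*Proof.* The upper bounds are in Theorem 1. For the lower bounds we use the fact that alternating space $\exp_\ell(n^{O(1)})$ equals $(\ell+1)$-EXPTIME [8], with $\ell=k$ and $\ell=k+1$.

Fix a halting alternating machine with binary branching and such a space bound. Given an input, choose $n$ polynomially large so that configurations, with two end markers, fit into $d=d_\ell$ cells.

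Each symbol of $w$ is a machine symbol paired with a choice bit, and each block is meant to be a configuration. Its successor is selected by a bit at the block's first position. This is the bit of $w$ if the configuration is existential, and the bit of $e$ if it is universal.

For $v=w$, the rule of $\mathit{Next}$ copies end markers. Otherwise it computes the new content of a cell from the symbols at $x-1,x,x+1$ and these two bits.

Let $\mathit{run}$ say that $w$ is shaped, that its first block starts at position 2 and is the padded initial configuration, that its last block is accepting, and that its first terminator is its last letter. This holds at most once along any play. Call $w$ *good* if it satisfies $\mathit{run}$ and is $d$-correct.

If the machine accepts, $a$ can make $w$ good against every $e$. It follows the existential player's winning strategy, and it sees each universal choice before it writes the next block.

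If the machine rejects, the outsider can prevent $w$ from ever being good. At position $2+rd$ it plays the universal player's winning choice in the $r$-th true configuration, counting from 0. The blocks of a good word would be these configurations, and none of them is accepting.

*Pure formulas.* Take $\ell=k$ and
$$\langle\!\langle A\rangle\!\rangle F\big(\mathit{fresh}_k\wedge \mathit{run}\wedge\neg \mathit{All}^b_k(\neg \mathit{First})\wedge \mathit{All}^b_k(\mathit{Cut}\wedge \mathit{Next})\big),$$
where the tests concern $w$. This formula has depth $k$. By Lemmas 5 and 6, its target holds iff the history is $k$-fresh and $w$ is good. The coalition can stay $k$-fresh, so the formula holds iff the machine accepts.

*$A$-formulas.* Take $\ell=k+1$. Let $\mathit{quiet}$ say that $q_a$ has been silent, and put
$$\chi=\mathit{Rul}^a_{k+1}\wedge\big((sh^b_{k+1}\wedge \mathit{Rul}^b_{k+1})\to(\mathit{Cut}\wedge \mathit{Next})^b\big).$$
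Consider the depth-$k$ formula
$$\langle\!\langle a\rangle\!\rangle F\big(\mathit{run}\wedge \mathit{quiet}\wedge sh^a_{k+1}\wedge \mathit{First}^a\wedge(\mathit{fresh}_k\to\chi)\big),$$
where the displayed tests again concern $w$.

If the machine accepts, $a$ stays silent on $q_a$, makes $w$ good, and writes on $u_a$ a $(k+1)$-ruler with ends $2$ and $2+d$. By Lemmas 5 and 6, the target holds when $w$ terminates.

If the machine rejects, fix any strategy of $a$. Let $b$ stay silent on $q_b$, and let the outsider choose $e$ as above. Then $w$, $e$, $q_a$ and $u_a$ do not depend on $u_b$. The target can hold only at the unique time $t$, if any, at which $\mathit{run}$ holds.

Suppose that it holds at time $t$ for every $u_b$. Every $u_b$ with tag $k+1$ makes the history $k$-fresh. By Lemma 6, $u_a$ is then a $(k+1)$-ruler satisfying $\mathit{First}$, and every $(k+1)$-ruler of length $t$ satisfies $\mathit{Cut}$ and $\mathit{Next}$. By Lemma 5, $w$ is good, a contradiction. So some choice of $u_b$ defeats $a$.

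Both reductions take time $2^{O(k)}n^{O(1)}$, which is polynomial for fixed $k$. Letting $k$ be an elementary function of the input length in the first reduction gives TOWER-hardness. ∎

*Remark 2.* The 2EXPTIME lower bound at depth one is stated in [1]. It holds for pure formulas and every non-empty $A$, by the usual hidden-check argument [6]. Take $d=2^n$, and let an outsider write a hidden word $u$. Monitors can measure length $2^n$ directly. Ask $A$ to reach a point where $\mathit{run}$ holds, all blocks of $w$ have length $2^n$, and $\mathit{Next}$ holds at the ends of $u$ if $u$ is shaped with span $2^n$. As in the last reduction, this is possible iff the machine accepts.

## 6 Lower Bounds for Three-agent Coalitions

The proof of Lemma 4 uses that two distinct cells in $[h]_a$ cannot be $\sim_b$-related. With a third agent they can. The class $[h]_a$ can then contain a whole consensus game [9] between $b$ and $c$.

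**The System.** Let $a,b,c$ be distinct members of $A$. Agent $a$ writes a public track $w$ over $\{1,\#\}$ and sees nothing else. Agents $b$ and $c$ write private tracks $u$ and $v$. Any other member sees only $w$. There is one outsider, a monitor.

Fix $k\ge1$ and a deterministic one-tape Turing machine $\mathcal N$. The alphabet $\Gamma$ of $u$ and $v$ is that of its configurations. Write $u\vdash v$ if $u,v$ are configurations of equal length and $v$ is the successor of $u$. For $w\in(1^*\#)^k$, let $init(w)$ be the initial configuration whose input is the first $k-1$ groups of $w$, padded to length $|w|$.

Designate one letter of $\Gamma$ as *yes*. After $t+1$ steps, let $w,u,v$ denote the first $t$ letters of the tracks. Let the bits $y,z$ indicate whether the last letters written by $b,c$ are *yes*. The Boolean formula $p$ states four conditions:

1. if $u=v$, then $y=z$;
2. if $u\vdash v$, then $y\le z$;
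3. if $w\in(1^*\#)^k$ and $u=init(w)$, then $y=1$;
4. if $u$ is a halting configuration, then $y=0$.

All four are regular, so the monitor can check them. It also provides formulas $st_j$, for $j\le k$, saying that the whole public word so far is in $(1^*\#)^j$.

**Lemma 7.** *At a history with public word $w\in(1^*\#)^k$, the formula $\langle\!\langle A\rangle\!\rangle Xp$ holds iff no halting configuration is $\vdash$-reachable from $init(w)$.*

*Proof.* Every member sees $w$, and $a$ sees only $w$. So the start set consists of all histories with public word $w$, and contains every pair $u,v\in\Gamma^{|w|}$.

The next moves of $b$ and $c$ define arbitrary sets $C_b,C_c\subseteq\Gamma^{|w|}$ of words on which they write *yes*. All outcomes satisfy $p$ iff $C_b=C_c$ and this set is closed under $\vdash$, contains $init(w)$, and contains no halting configuration. Such a set exists exactly under the stated condition. ∎

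**Theorem 3.** *Let $|A|\ge3$ and $k\ge1$. Model checking $A$-cast systems against pure formulas of depth at most $k+1$ is $\Sigma^0_k$-hard, $\Pi^0_k$-hard, and decidable with oracle $\emptyset^{(k)}$. With unbounded depth, the problem is many-one equivalent to true arithmetic, both for pure formulas and for $A$-formulas. The lower bounds use one initial state and one deterministic outsider who shows nothing to $A$.*

*Proof.* Every $\Sigma^0_k$ sentence can be effectively put in the form
$$\exists n_1\neg\,\exists n_2\neg\cdots\exists n_{k-1}\neg\ \big(\mathcal N\text{ halts on }1^{n_1}\#\cdots1^{n_{k-1}}\#\big).$$
For $k=1$, this says that $\mathcal N$ halts on the empty input. Define
$$\varphi_{k+1}=\langle\!\langle A\rangle\!\rangle Xp,\qquad \varphi_j=\langle\!\langle A\rangle\!\rangle F(st_j\wedge\neg\varphi_{j+1})\quad(1\le j\le k).$$

The start set of $A$ depends only on the public word, and hence so does the truth of each $\varphi_j$. A strategy of $a$ determines one infinite continuation of that word, and every continuation can be chosen. So for $j\le k$ and $w\in(1^*\#)^{j-1}$, the formula $\varphi_j$ holds at $w$ iff $\varphi_{j+1}$ fails at $w1^{n_j}\#$ for some $n_j$.

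By Lemma 7, $\varphi_k$ therefore holds at $w$ iff $\mathcal N$ halts on $w$ within some finite space, that is, iff it halts on $w$. Thus $\varphi_1$, which has depth $k+1$, holds initially iff the sentence is true. Negation gives $\Pi^0_k$-hardness. The construction is uniform in $k$, so it also reduces true arithmetic to model checking.

For the upper bounds, suppose that the arguments of $\psi$ are decidable at every history with an oracle $O$. Start sets are finite, and there are finitely many strategies up to any finite horizon. So a next formula is decidable with $O$. By König's lemma:

- an until formula holds iff, for some horizon, some strategy makes every outcome won by then;
- a release formula holds iff, for every horizon, some strategy avoids a lost verdict until then.

Each level of nesting therefore costs at most one jump. Starting from atoms, this effectively translates any instance into a sentence of arithmetic. For pure formulas the first level needs no oracle, by Lemma 2. Hence $\emptyset^{(k)}$ suffices at depth $k+1$. ∎

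We can now show that the admissible formulas exhaust the decidable ways of nesting coalitions. A *pattern* is a sequence $(B_1,\dots,B_k)$ of non-empty subsets of $A$. A formula *fits* it if it has depth at most $k$ and every operator in the scope of exactly $j-1$ others has coalition $B_j$.

**Theorem 4.** *Model checking $A$-cast systems against the formulas that fit $(B_1,\dots,B_k)$ is decidable iff each $j$ satisfies one of the following:*

- *$|B_j|=1$;*
- *$B_j=A$ and $j=1$;*
- *$B_j=A$ and $|A|=2$.*

*Proof.* If the condition holds, the formulas are admissible and Theorem 1 applies. Otherwise, let $j$ violate it. In a system with one initial state, prefixing a formula with $E_B$ does not change its initial truth value. We may therefore place a formula at any level of the pattern.

*Case $B_j=A$.* Then $j\ge2$ and $|A|\ge3$. Use the system of Lemma 7 with its parameter $k$ equal to 1, and choose $a\in B_{j-1}$. The formula
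$$\langle\!\langle B_{j-1}\rangle\!\rangle F\big(st_1\wedge\neg\langle\!\langle A\rangle\!\rangle Xp\big)$$
holds initially iff $\mathcal N$ halts on the empty input.

*Case $B_j\ne A$.* Choose distinct $b,c\in B_j$ and $a\in A\setminus B_j$. Now let $a$ write both $u$ and $v$, showing $u$ only to $b$ and $v$ only to $c$. This respects Definition 2 because $a\in A$. Agents $b,c$ write answer bits $y,z$ on private tracks.

Let $p'$ state conditions 1–4 for the latest answers and the preceding words $u,v$. In condition 3, it requires $y=1$ whenever $u$ is the blank initial configuration. The strategies of $b$ and $c$ define sets $C_b,C_c$ at each length. As in Lemma 7, $\langle\!\langle B_j\rangle\!\rangle Gp'$ holds iff no halting configuration is reachable at any length, that is, iff $\mathcal N$ does not halt. ∎

*Remark 3.* The two cases correspond to two steps in the proof of [1, Thm. 1]. That proof assumes that an $A$-cast system is $B$-cast for every $B\subseteq A$, but members of $A\setminus B$ may send private messages to $B$. It also evaluates nested operators using only the histories tracked for the outer strategy, whereas Definition 3 includes all indistinguishable histories. By Theorems 2 and 3 and the time hierarchy theorem, no other argument can recover the 2EXPTIME bound when $|A|\ge2$.

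## 7 Related Work and Conclusions

**Broadcast.** The closest work is [1]. We have examined its arXiv text. The abstract of the journal version announces the same decidable fragment. Our coordinator game is a version of the construction in [1], which builds on [10], and it additionally records each agent's indistinguishability relation. Replacing a team by a coordinator who reads the public signals is the common-information approach of [11]. The use of homomorphisms between epistemic structures, as in Lemma 3, is due to Berwanger, Kaiser and Puchala [12].

**Knowledge and time.** Our types are a variant of van der Meyden's $k$-trees [13]. Bozzelli, Maubert and Murano [14] determined the non-elementary hierarchy for nested knowledge in temporal logic. Since $E_{\{i\}}$ is a knowledge operator, some non-elementary growth is to be expected here. Their results do not cover coalition operators, which require the bounded frames of Lemma 4. Our rulers follow Stockmeyer's yardsticks [15]. In Lemma 6, letting an agent name a non-divisor allows a single operator to measure a doubly exponential distance.

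**Consensus games.** Conditions 1–4 adapt the consensus acceptors of Berwanger and van den Bogaard [9], and the second case of Theorem 4 is essentially their undecidability argument. Common knowledge with perfect recall is also known to cause undecidability [16]. Theorem 3 needs no common-knowledge operator, and holds on systems where each individual pure operator over atoms is decidable at every history.

**Future work.** We have not determined the exact complexity of each individual decidable pattern, and we have not treated ATL*.
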